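# Sharp convergence exponents for branch-and-bound on the eigenvalues of a symmetric interval matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of interval-matrix branch-and-bound grows with the required precision. Consider a fixed $n\times n$ symmetric interval matrix with scalar diagonal and off-diagonal intervals of positive width. The least value of its $k$th largest eigenvalue is enclosed to precision $\epsilon$ using Rohn's bound and bisection of a widest entry. The known estimate is $O(\epsilon^{-n(n-1)/2})$ iterations. We show that for $k<n$ the worst possible order as $\epsilon\to0$ is exactly $\epsilon^{-(n-1)^2/2}$, with an additional factor $\log(1/\epsilon)$ if and only if $k=2$. For $k=n$, $O(\log(1/\epsilon))$ iterations suffice. For almost every centre matrix the count is either $O(\log(1/\epsilon))$ or $\Theta(\epsilon^{-\alpha})$, where $2\alpha$ is an integer determined by a multiplier matrix, and the largest such exponent is $((n-1)^2-(k-1)^2)/2$. On the extremal examples no other branching rule improves the order. We also prove that at every local minimizer some row has at least $k-1$ off-diagonal entries at interval endpoints, so interior minimizers occur only for $k=1$.

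**Keywords:** global optimization; branch-and-bound; interval matrix; eigenvalue bounds; cluster problem

**AMS Subject Classification:** 65G40; 15A18; 90C26

## 1. Introduction

When the entries of a symmetric matrix are known only to lie in intervals, each eigenvalue ranges over an interval too. The endpoints of these ranges are needed in vibration analysis, in robust stability and in deterministic global optimization.

Several of the endpoints have finite descriptions. Hertz [9] showed that the two outermost ones are attained at vertex matrices. Deif [5] obtained all of them under a sign condition on the eigenvectors. Hladík et al. [11] described those on the boundary of the union of the ranges through vertex matrices of principal submatrices.

Nerantzis and Adjiman [14] proposed a branch-and-bound algorithm that applies to every endpoint. They proved that $O(\epsilon^{-n(n-1)/2})$ bisections give precision $\epsilon$, which is the cost of a full grid. Their experiments show very uneven behaviour: for a single matrix, some endpoints are found almost at once, while others remain unresolved after $10^4$ iterations. They also gave necessary conditions for a minimizer to be interior. This leads us to ask what the true exponent is, and how it depends on $k$ and on the position of the minimizers.

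The accumulation of nodes near a minimizer is known as the cluster problem [7,12,17]. For Lipschitz objectives, the cost of certifying an optimum can be expressed through the size of the near-optimal sets [2,8]. These general results take the growth of the objective near its minimizers as an input. For eigenvalues that growth is the main difficulty, since the objective is nonsmooth and nonconvex, and its minimizers need not be isolated.

We answer the question for matrices with scalar diagonal and off-diagonal intervals of positive width, which is the setting of the analysis in [14]. Table 1 summarizes the results. For almost every centre we also obtain the exponent of the individual instance.

**Table 1.** Upper bounds on the order of the number of iterations for $\underline{\lambda_k}$, for a fixed interval matrix and $\epsilon\to0$. For every choice of widths, the orders in the first two rows are attained, those in the last column on an open set of centres.

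| | Every centre | Almost every centre |
|---|---|---|
| $k<n,\ k\neq2$ | $\epsilon^{-(n-1)^2/2}$ | $\epsilon^{-((n-1)^2-(k-1)^2)/2}$ |
| $k=2<n$ | $\epsilon^{-(n-1)^2/2}\log(1/\epsilon)$ | $\epsilon^{-((n-1)^2-1)/2}$ |
| $k=n$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |

Our constants depend on the interval matrix, whereas the estimate in [14] is uniform in the centre. Our lower bounds concern subdivision with Rohn's bound and do not apply to arbitrary algorithms.

Section 2 fixes the notation, and Section 3 relates the iteration count to a volume. In Section 4 we locate the minimizers. Sections 5 and 6 treat arbitrary and generic centres, respectively. Section 7 gives examples that establish sharpness, and Section 8 concludes.

## 2. Preliminaries

Let $n\ge2$, $1\le k\le n$ and $d=n(n-1)/2$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\rho$ for the spectral radius. The semidefinite order is $\succeq$, the coordinate vectors are $e_i$, and $\langle X,Y\rangle=\operatorname{tr}(XY)$.

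The symmetric interval matrix with centre $C$ and radius matrix $R$ is
$$[M]=C+[R]=\{M=M^T:\ |m_{ij}-c_{ij}|\le r_{ij}\text{ for all }i,j\}.$$
We study $\underline{\lambda_k}=\min_{M\in[M]}\lambda_k(M)$. Upper endpoints are covered by the identity $\overline{\lambda_k}([M])=-\underline{\lambda_{n+1-k}}(-[M])$. Eigenvalues are nondecreasing in the diagonal entries, so these entries can be fixed at their lower endpoints [10]. **Throughout, $r_{ii}=0$ and $r_{ij}>0$ for $i\ne j$.** Thus $[M]$ is a box of dimension $d$.

**Definition 1** (near-optimal set). *We put $\mathcal S(\epsilon)=\{M\in[M]:\lambda_k(M)\le\underline{\lambda_k}+\epsilon\}$ and denote its $d$-dimensional volume by $V(\epsilon)$.*

Rohn's bound (see [10]), a consequence of Weyl's inequality, states that
$$|\lambda_k(M)-\lambda_k(C')|\le\rho(R')\le\|R'\|_\infty\qquad\text{for }M\in C'+[R'].\tag{1}$$

**Definition 2** (certificate). *An $\epsilon$-certificate is a finite family of boxes $C'+[R']\subseteq[M]$ that cover $[M]$ and each satisfy $\lambda_k(C')-\rho(R')\ge\underline{\lambda_k}-\epsilon$.*

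We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. The constants may depend on $[M]$ and $k$, but not on $\epsilon$ or on a variable matrix in $[M]$. The precision $\epsilon>0$ is always sufficiently small.

## 3. The branch-and-bound algorithm

Algorithm 1 is the method of [14] with the widest-entry rule and no iteration limit. Each node is a box $C'+[R']$. Its lower bound $l$ is $\lambda_k(C')-\|R'\|_\infty$, or the bound of its parent if that is larger. The best upper bound $BUB$ is the least value of $\lambda_k$ found at the centres of the nodes, or by any additional local search in $[M]$. We omit the deletion of fathomed nodes, since they are never bisected.

**Algorithm 1**

1. Initialize the list with the node $[M]$.
2. Select a node with least lower bound $l$.
3. If $BUB-l<\epsilon$, return $l$ and $BUB$.
4. Bisect a widest entry of the node, replace the node by its two halves, update $BUB$, and go to step 2.

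Let $N(\epsilon)$ be the final length of the list, which is one more than the number of bisections. Part (a) below is a standard counting argument (compare [2]).

**Proposition 3.1.**

*(a) If $V(\epsilon)\lesssim\epsilon^{d-\alpha}\log^m(1/\epsilon)$ with $\alpha>0$ and $m\in\{0,1\}$, then $N(\epsilon)\lesssim\epsilon^{-\alpha}\log^m(1/\epsilon)$. If $V(\epsilon)\lesssim\epsilon^d$, then $N(\epsilon)\lesssim\log(1/\epsilon)$.*

*(b) In all cases $N(\epsilon)\gtrsim\epsilon^{-d}V(\epsilon)$.*

*Proof.* The ratio of the largest to the smallest off-diagonal radius of a node never exceeds the larger of $2$ and its initial value. Hence all these radii are $\asymp h_j=2^{-j/d}$ at depth $j$.

(a) The list always covers $[M]$, so a selected node has $l\le\underline{\lambda_k}$. By (1), it lies in $\mathcal S(2\|R'\|_\infty)$. If it is bisected, then $\epsilon\le BUB-l\le\|R'\|_\infty$. Nodes of equal depth have disjoint interiors. Therefore, for some constant $K$,
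$$N(\epsilon)\lesssim1+\sum_{j:\,Kh_j\ge\epsilon}h_j^{-d}\,V(Kh_j),$$
which gives both claims.

(b) At termination each node in the list has $l>\underline{\lambda_k}-\epsilon$. Replace each node by the ancestor (possibly itself) at which this bound was computed. The result is an $\epsilon$-certificate with at most $N(\epsilon)$ members.

Suppose that a member $C'+[R']$ contains $C'+\Delta\in\mathcal S(\epsilon)$. Weyl's inequality gives $\|\Delta\|\ge\rho(R')-2\epsilon$. Put $A=(R'+|\Delta|)/2$, with the absolute value taken entrywise, and let $x$ be the positive unit Perron vector of $A$. All off-diagonal entries of $A$ are comparable, so $x_i\gtrsim1$ for every $i$. Since $\rho(A)\ge\rho(|\Delta|)\ge\|\Delta\|$,
$$\tfrac12x^T(R'-|\Delta|)x\le\rho(R')-\rho(A)\le2\epsilon .$$
Thus $r'_{ij}-|\Delta_{ij}|\lesssim\epsilon$ for all $i,j$, that is, $C'+\Delta$ is within $O(\epsilon)$ of a vertex of the member. Each member therefore covers a volume $O(\epsilon^d)$ of $\mathcal S(\epsilon)$. ■

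The first paragraph of the proof of (b) is valid for every branching rule.

## 4. Location of the minimizers

Theorems 5.1 and 5.2 of [14] constrain the eigenvalues and eigenvectors of an interior minimizer. The next result shows that such a minimizer cannot exist when $k\ge2$. The proof chooses vectors one at a time, as in the construction of orthogonal representations of graphs [13].

**Theorem 4.1.** *Let $M^*$ be a local minimizer of $\lambda_k$ on $[M]$. Let $J$ be the set of rows of $M^*$ having at least $k-1$ off-diagonal entries at endpoints of their intervals. Then $\lambda_k(M^*)$ has an eigenvector supported in $J$. In particular, $J\neq\emptyset$.*

*Proof.* The case $k=1$ is trivial. Otherwise let $\lambda=\lambda_k(M^*)$ and write
$$M^*-\lambda I=UU^T-Z,\qquad U\in\mathbb R^{n\times(k-1)},\quad Z\succeq0 .$$
We modify the rows $u_i$ of $U$ with $i\notin J$ in turn. At most $k-2$ indices $j\ne i$ have $m^*_{ij}$ at an endpoint. Choose a unit vector $y\in\mathbb R^{k-1}$ orthogonal to the current rows $u_j$ for these indices, with $y\cdot u_i\ge0$. Replace $u_i$ by $u_i+\delta y$, where $\delta>0$. This strictly increases $\|u_i\|$ and preserves every inner product corresponding to an endpoint entry.

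Let $\tilde U$ be the final matrix, and put
$$D=\operatorname{diag}(\|\tilde u_i\|^2-\|u_i\|^2),\qquad \tilde M=\lambda I+\tilde U\tilde U^T-Z-D .$$
The matrix $\tilde M$ agrees with $M^*$ on the diagonal and at the endpoint entries, and differs from it by $O(\delta)$ elsewhere. For small $\delta$ we have $\tilde M\in[M]$ and $\lambda_k(\tilde M)\ge\lambda$.

Since $\dim\ker\tilde U^T\ge n-k+1$, the Courant–Fischer theorem gives $x\ne0$ with $\tilde U^Tx=0$ and $x^T(\tilde M-\lambda I)x\ge0$. It follows that $Zx=Dx=0$. Hence $x$ is supported in $J$, so $U^Tx=\tilde U^Tx=0$ and $M^*x=\lambda x$. ■

Example 1 in Section 7 shows that the number $k-1$ is best possible.

## 5. Arbitrary centres

**Theorem 5.1.** *For every centre $C$:*

*(a) if $k<n$ and $k\neq2$, then $V(\epsilon)\lesssim\epsilon^{(n-1)/2}$ and $N(\epsilon)\lesssim\epsilon^{-(n-1)^2/2}$;*

*(b) if $k=2<n$, the same bounds hold with an additional factor $\log(1/\epsilon)$;*

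*(c) if $k=n$, then $V(\epsilon)\lesssim\epsilon^d$ and $N(\epsilon)\lesssim\log(1/\epsilon)$.*

By Proposition 3.1 it suffices to bound $V$. In this section we shift the diagonal so that $\underline{\lambda_k}=0$. For $M\in[M]$ and $i\ne j$, let $t_{ij}$ be the distance from $m_{ij}$ to the nearer endpoint of its interval. Put $K=1+\max_{M\in[M]}\|M\|$.

### 5.1 Approximate multipliers

The following is an approximate version of the multiplier condition familiar in eigenvalue optimization [15]. It needs no assumption on eigenvalue gaps.

**Lemma 5.2.** *For each $M\in\mathcal S(\epsilon)$ there is $X\succeq0$ with $\operatorname{tr}X=1$ such that*
$$|x_{ij}|\,t_{ij}\le\epsilon\quad(i\ne j),\qquad\langle X,M^2\rangle\le K\epsilon.\tag{2}$$
*For $k=1$, the matrix $X$ can be chosen independently of $M$ and $\epsilon$.*

*Proof.* Let $\mathcal W$ be spanned by orthonormal eigenvectors for $\lambda_k(M),\dots,\lambda_n(M)$. Let $\mathcal K$ be the set of positive semidefinite matrices of trace one with range in $\mathcal W$. By Courant–Fischer,
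$$\max_{X\in\mathcal K}\langle X,M'\rangle\ge\lambda_k(M')\ge0\qquad\text{for all }M'\in[M].$$
The minimax theorem gives a single $X\in\mathcal K$ with $\langle X,M'\rangle\ge0$ on $[M]$. For $k=1$ we have $\mathcal W=\mathbb R^n$, so this choice does not involve $M$.

We also have $\langle X,M\rangle\le\epsilon$. Moving $m_{ij}$ by $\pm t_{ij}$ yields the first inequality in (2). The eigenvalues $\mu$ of $M$ on $\mathcal W$ lie in $[-K,\epsilon]$, so they satisfy $\mu^2\le K\epsilon-(K-\epsilon)\mu$. As $\langle X,M\rangle\ge0$, the second inequality follows. ■

The set $\mathcal S(\epsilon)$ is the union of $n$ compact sets, the $i$th consisting of those $M$ that admit an $X$ as in (2) whose largest diagonal entry is $x_{ii}$. It suffices to estimate the first of these sets. For $M$ in it, write
$$M=\begin{pmatrix}m_{11}&b^T\\ b&B\end{pmatrix},\qquad u=Xe_1/x_{11},$$
with $b$ and $B$ indexed by $2,\dots,n$. We have $x_{11}\ge1/n$, and $X'=X-x_{11}uu^T$ is positive semidefinite with zero first row. Thus (2) gives, for $j\ge2$,
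$$u_1=1,\qquad|u_j|\le1,\qquad|u_j|\,t_{1j}\le n\epsilon,\qquad\|Mu\|\lesssim\sqrt\epsilon.\tag{3}$$

### 5.2 Proof of Theorem 5.1

*The case $k=1$.* Here $u$ is fixed. For each $B$, the last inequality in (3) confines $b$ to a ball of radius $O(\sqrt\epsilon)$ in $\mathbb R^{n-1}$. Integration over $B$ proves the claim.

*The case $2\le k<n$.* Define
$$\kappa=\kappa(B)=\max\Big\{2,\ \|B^{-1}\|,\ \max_{2\le j<l\le n}t_{jl}^{-1},\ \max_{2\le j<l\le n}|m_{jl}|^{-1}\Big\}.$$
Since $n\ge3$, $\det B$ is a nonzero polynomial in the off-diagonal entries of $B$: its part of top degree is nonzero when all these entries equal $1$. For any nonzero polynomial $f$, the set $\{|f|\le\delta\}$ in a bounded box has volume $O(\delta^\gamma)$ for some $\gamma>0$ [4]. As $\|B^{-1}\|\lesssim1/|\det B|$, every power of $\log\kappa$ is integrable over $B$.

Fix $B$ with $\kappa<\infty$. It is enough to show that the possible vectors $b$ fill a volume
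$$\lesssim\epsilon^{(n-1)/2}(\log\kappa)^{n-2}\times\begin{cases}\log(1/\epsilon),&k=2,\\ \log\kappa,&k\ge3.\end{cases}\tag{4}$$
For $j\ge2$, let $s_j$ be the least number in $\{1,2,4,\dots\}$ with $|u_j|\le s_j\sqrt\epsilon$. Call $(s_2,\dots,s_n)$ the type of $u$.

*Step 1: each type contributes a volume $O(\epsilon^{(n-1)/2})$.* Let $T=\{j:s_j>1\}$. For $j\in T$, (3) gives $t_{1j}\le2n\sqrt\epsilon/s_j$. So $(b_j)_{j\in T}$ lies in a set of volume $\lesssim\prod_{j\in T}(\sqrt\epsilon/s_j)$. Moreover,
$$b=-\sum_{j\in T}u_jBe_j+O(\sqrt\epsilon).$$
Rounding each $u_j$ to a multiple of $\sqrt\epsilon$ shows that $(b_j)_{j\notin T}$ lies in one of $\prod_{j\in T}(2s_j+1)$ balls of radius $O(\sqrt\epsilon)$. The factors $s_j$ cancel in the product of the two volumes.

*Step 2: counting the types.* The trailing block of $M^2$ is $B^2+bb^T\succeq\kappa^{-2}I$. Hence $\operatorname{tr}X'\le\kappa^2\langle X',M^2\rangle\le K\kappa^2\epsilon$. For distinct $j,l\ge2$ we obtain
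$$|u_ju_l|\le n\big(|x_{jl}|+|x'_{jl}|\big)\lesssim\kappa^2\epsilon .$$
Let $p\ge2$ be an index for which $|u_p|$ is largest. Then
$$|u_j|\lesssim\kappa\sqrt\epsilon\qquad(j\ne1,p).\tag{5}$$
For each choice of $p$, every $s_j$ with $j\neq p$ therefore takes $O(\log\kappa)$ values, while $s_p$ takes $O(\log(1/\epsilon))$ values. This proves (4) when $k=2$. It also proves (4) when $\kappa>1/(2\epsilon)$.

*Step 3: removing the logarithm.* Let $k\ge3$ and $\kappa\le1/(2\epsilon)$. No eigenvalue of $B$ lies in $[0,\epsilon]$, so by interlacing $B$ has exactly $k-1$ positive eigenvalues. Every matrix in $[M]$ has at least $k$ nonnegative eigenvalues. By additivity of inertia, the Schur complement
$$q(b')=m_{11}-b'^TB^{-1}b'$$
is nonnegative for every admissible first row $b'$. With $\lambda=\lambda_k(M)\in[0,\epsilon]$ we have $m_{11}-\lambda=b^T(B-\lambda I)^{-1}b$, and so
$$q(b)=\lambda\big(1+b^TB^{-1}(B-\lambda I)^{-1}b\big)\lesssim\kappa^2\epsilon .$$

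The eigenvectors of $B$ with positive eigenvalues span a space of dimension at least two. This space contains a unit vector $y$ with $y_p=0$. Let $t=\min_{l\ne1,p}t_{1l}$. Both $b\pm ty$ are admissible, whence
$$0\le q(b+ty)+q(b-ty)=2q(b)-2t^2y^TB^{-1}y\le2q(b)-2t^2/K .$$
Thus, for some $l\neq1,p$, the entry $b_l$ is within $O(\kappa\sqrt\epsilon)$ of an endpoint $\beta$ of its interval.

By (3) and (5), row $l$ of $Mu$ gives $|b_l+m_{lp}u_p|\lesssim\kappa\sqrt\epsilon$. Consequently
$$|u_p+\beta/m_{lp}|\lesssim\kappa^2\sqrt\epsilon .$$
For fixed $B$ and $p$, the number $|u_p|/\sqrt\epsilon$ therefore lies in one of at most $2n$ intervals of length $O(\kappa^2)$. So $s_p$ takes $O(\log\kappa)$ values, which completes the proof of (4).

*The case $k=n$.* All matrices in $[M]$ are now positive semidefinite. Let $M^*$ be a minimizer, with $M^*v=0$ and $v\ne0$. If $v_i\neq0=v_j$, changing $m_{ij}$ would preserve $v^TMv=0$ but destroy $Mv=0$, which is impossible. So $v$ has no zero entry. Since $M^*$ minimizes the linear function $v^TMv$, it is a vertex.

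Let $\delta=\min_{i\ne j}r_{ij}$, and measure distance by the largest difference between entries. A matrix $M\in[M]$ at distance $\tau\delta$ from $M^*$, with $0<\tau\le1$, equals $(1-\tau)M^*+\tau M'$ for some $M'\in[M]$ at distance $\delta$. Such an $M'$ is not a vertex, so $\lambda_n(M')\gtrsim1$ by compactness. Concavity gives $\lambda_n(M)\gtrsim\tau$. Away from the minimizers, $\lambda_n$ is bounded below by a positive constant. Hence $\mathcal S(\epsilon)$ lies within $O(\epsilon)$ of the vertices. ■

## 6. Generic centres

We now fix $R$ and regard the optimal value as a function of the centre,
$$\phi(C)=\underline{\lambda_k}(C+[R]).$$
This function is nondecreasing in the semidefinite order, and $\phi(C+tI)=\phi(C)+t$. Where its gradient $X(C)$ exists, we therefore have $X(C)\succeq0$ and $\operatorname{tr}X(C)=1$.

At such a centre, let $G$ be the graph with edges $ij$ ($i\neq j$) for which $x_{ij}\ne0$. Let $Q$ be the orthogonal projector onto the range of $X=X(C)$, and put $P=I-Q$.

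**Definition 3** (regular centre). *The centre $C$ is regular if:*

*(R1) $\phi$ is continuously differentiable near $C$, and its gradient has constant rank and constant zero pattern there;*

*(R2) there is a minimizer $M^*$ with $\ker(M^*-\phi(C)I)=\operatorname{range}X$ whose off-diagonal entries outside $G$ are interior to their intervals.*

Condition (R2) is a form of strict complementarity, which is known to be generic in semidefinite and semi-algebraic optimization [1,6]. We give a direct proof of the form we need, in which only the centre is perturbed. The isolated minimizers obtained in [6] by adding a generic linear term to the objective are not available here.

### 6.1 Growth and regularity

**Lemma 6.1.** *Under (R1) there is $\delta>0$ such that, for $|t|\le\delta$, the centre $C+tP$ satisfies (R1), $\phi(C+tP)=\phi(C)$, and $X(C+tP)$ has the same range as $X$.*

*Proof.* By constancy of rank, the projector $P(\cdot)$ is continuous near $C$. By Peano's theorem, the equation $\Gamma'(s)=P(\Gamma(s))$ with $\Gamma(0)=C$ has a solution on some interval $[-s_0,s_0]$. Along it $\phi$ is constant, since its derivative is $\langle X(\Gamma),P(\Gamma)\rangle=0$.

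The matrix $\Gamma(s_0)-C=\int_0^{s_0}P(\Gamma(s))\,ds$ is positive semidefinite, and its kernel lies in $\ker P$. The same holds for $C-\Gamma(-s_0)$. Hence $\Gamma(-s_0)\preceq C+tP\preceq\Gamma(s_0)$ for small $|t|$, and monotonicity gives $\phi(C+tP)=\phi(C)$. Differentiating in $t$ gives $\langle X(C+tP),P\rangle=0$. So the range of $X(C+tP)$ lies in that of $X$, and the ranks are equal. ■

**Lemma 6.2.** *Assume (R1), and put $\hat m_{ij}=c_{ij}-\operatorname{sign}(x_{ij})\,r_{ij}$ for $ij\in G$. Then, writing $\phi=\phi(C)$, every $M\in[M]$ satisfies*
$$\lambda_k(M)-\phi\ \gtrsim\ \sum_{ij\in G}|m_{ij}-\hat m_{ij}|+\|Q(M-\phi I)Q\|+\|(M-\phi I)Q\|^2.\tag{6}$$
*Moreover, every minimizer has exactly $k-1$ eigenvalues greater than $\phi$.*

*Proof.* Let $\eta=\lambda_k(M)-\phi$. Let $\tau\in(0,1)$ be a sufficiently small constant, independent of $M$.

For $ij\in G$, shift $c_{ij}=c_{ji}$ by $\tau\operatorname{sign}(x_{ij})|m_{ij}-\hat m_{ij}|$. The shifted box still contains $M$, and its optimal value exceeds $\phi$ by at least $\tau|x_{ij}||m_{ij}-\hat m_{ij}|$. This bounds the sum in (6).

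Next put $A=M-\lambda_k(M)I$ and $S=(A^2)^{1/2}$. The map $\mu\mapsto\mu+\tau|\mu|$ is increasing and fixes zero, so
$$\lambda_k(M)=\lambda_k(M+\tau S)\ge\phi(C+\tau S).$$
From $Q=I-P$ we get $QSQ\preceq2S+2PSP$. For small $\tau$ it follows that $\tau S\succeq\frac\tau2QSQ-\delta P$, with $\delta$ as in Lemma 6.1. By that lemma, the gradient of $\phi$ is uniformly positive definite on the range of $Q$ near $C-\delta P$. Thus, for a constant $c>0$,
$$\lambda_k(M)\ge\phi\big(C-\delta P+\tfrac\tau2QSQ\big)\ge\phi+c\operatorname{tr}(QSQ).$$
Since $-S\preceq A\preceq S$ and $A^2\preceq\|A\|S$, we obtain $\|QAQ\|+\|AQ\|^2\lesssim\eta$. As $M-\phi I=A+\eta I$ and $\eta$ is bounded, (6) follows.

Finally, choose $i$ with $x_{ii}>0$. If a minimizer $M$ had at most $k-2$ eigenvalues above $\phi$, then $M+te_ie_i^T$ would have at most $k-1$. This would give $\phi(C+te_ie_i^T)\le\phi(C)$ for $t>0$, contradicting $x_{ii}>0$. ■

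**Proposition 6.3.** *For every $R$ and $k$, all centres outside a closed set of measure zero are regular.*

*Proof.* We use the following facts [3]. A semi-algebraic function is continuously differentiable, with semi-algebraic gradient, outside a closed semi-algebraic null set. The boundary of a semi-algebraic set is a semi-algebraic null set. Since $\phi$ is semi-algebraic, (R1) holds on an open semi-algebraic set $\Omega$ of full measure.

Let $C\in\Omega$ and $\phi=\phi(C)$. Take a minimizer $M'$ for the centre $C+\delta P$. Then $M=M'-\delta P$ lies in $[M]$ and $\lambda_k(M)\le\lambda_k(M')=\phi$, so $M$ is a minimizer for $C$. By (6), $\ker(M-\phi I)$ contains the range of $X$. Suppose that it also contained a vector $y$ with $Py\ne0$. Then $M'-\phi I$ would be positive definite on the span of $y$ and the top $k-1$ eigenvectors of $M$, contradicting $\lambda_k(M')=\phi$. Therefore
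$$\ker(M-\phi I)=\operatorname{range}X.\tag{7}$$

For each relatively open face $F$ of $[R]$, including its interior, let $\Omega_F$ be the set of $C\in\Omega$ for which $C+F$ contains a minimizer satisfying (7). These finitely many semi-algebraic sets cover $\Omega$. After removing their boundaries, we may assume that $C$ is interior to some $\Omega_F$.

Define a symmetric matrix $\Sigma$ as follows. If $i\ne j$, $ij\notin G$ and $F$ fixes this entry at $\pm r_{ij}$, put $\sigma_{ij}=\pm1$ accordingly. Put $\sigma_{ij}=0$ otherwise. For small $t>0$, the centre $C'=C-t\Sigma$ belongs to $\Omega_F$, and $\phi(C')=\phi(C)$ by (R1).

The corresponding minimizer $M^*\in C'+F$ lies in $[M]$, and its off-diagonal entries outside $G$ are interior. It is a minimizer for $C$, and $M^*-\phi I$ has nullity $\operatorname{rank}X(C')=\operatorname{rank}X$. Together with (6), this proves (R2). ■

### 6.2 The exponent

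The dependence on $k$ comes from a degree bound in the spirit of Theorem 4.1.

**Lemma 6.4.** *Under (R1), every index $i$ with $x_{ii}>0$ has at least $k-1$ neighbours in $G$.*

*Proof.* Let $M$ be a minimizer and $A=M-\phi(C)I$. By Lemma 6.2, $XA=0$ and $A$ has $k-1$ positive eigenvalues. Suppose that $i$ has at most $k-2$ neighbours. Then there is $y$ with $y^TAy>0$ and $(Ay)_j=0$ for every neighbour $j$. Row $i$ of $XAy=0$ gives $(Ay)_i=0$ as well.

For small $t\ne0$, the matrix $T=I+tye_i^T$ is invertible, and $T^TAT=A+H$ with
$$H=t\big(e_i(Ay)^T+(Ay)e_i^T\big)+t^2(y^TAy)\,e_ie_i^T .$$
By Sylvester's law of inertia, $\lambda_k(A+H)=0$. Hence $\phi(C+H)\le\phi(C)$. However, the first term of $H$ is supported on off-diagonal positions outside $G$, on which $\phi$ does not depend near $C$. The second term strictly increases $\phi$. This is a contradiction. ■

Let $\mathcal F$ be the space of symmetric matrices that vanish on the diagonal and on the edges of $G$. Define
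$$\mathcal F_0=\{\Delta\in\mathcal F:\Delta X=0\}\ \subseteq\ \mathcal F_1=\{\Delta\in\mathcal F:X\Delta X=0\}.$$

**Theorem 6.5.** *Let $C$ be regular and put $\alpha=(\dim\mathcal F_0+\dim\mathcal F_1)/2$. Then:*

*(a) $V(\epsilon)\asymp\epsilon^{d-\alpha}$. Hence $N(\epsilon)\asymp\epsilon^{-\alpha}$ if $\alpha>0$, and $N(\epsilon)\lesssim\log(1/\epsilon)$ if $\alpha=0$.*

*(b) $\alpha\le\alpha_{n,k}:=\big((n-1)^2-(k-1)^2\big)/2$.*

*(c) If $X=vv^T$ and $v$ has $m$ nonzero entries, then $\alpha=\big((n-1)^2-(m-1)^2\big)/2$.*

*Proof.* (a) Take $M^*$ as in (R2) and write $\phi=\phi(C)$. Decompose the space of symmetric matrices with zero diagonal as $\mathcal F_0\oplus\mathcal G_1\oplus\mathcal G_2$, where $\mathcal F_0\oplus\mathcal G_1=\mathcal F_1$. Write $\Delta=M-M^*=\Delta_0+\Delta_1+\Delta_2$ accordingly.

We have $(M-\phi I)Q=\Delta Q$, and $m_{ij}-\hat m_{ij}=\Delta_{ij}$ on $G$. The first two terms on the right of (6) form a seminorm in $\Delta$ with kernel $\mathcal F_1$. So $M\in\mathcal S(\epsilon)$ implies $\|\Delta_2\|\lesssim\epsilon$. The last term then gives $\|\Delta_1\|\lesssim\sqrt\epsilon$, and $\Delta_0$ is bounded. Therefore
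$$V(\epsilon)\lesssim\epsilon^{\dim\mathcal G_2+\frac12\dim\mathcal G_1}=\epsilon^{d-\alpha}.$$

For the converse, let $g>0$ be such that every negative eigenvalue of $M^*-\phi I$ is at most $-g$. Its eigenvectors with nonpositive eigenvalues span a space of dimension $n-k+1$. For a unit vector $x$ in this space and $\|\Delta\|\le g/2$,
$$x^T(M^*+\Delta-\phi I)x\le\|Q\Delta Q\|+2\|\Delta Q\|\,\|Px\|-\tfrac g2\|Px\|^2 .$$
By Courant–Fischer,
$$\lambda_k(M^*+\Delta)-\phi\le\|Q\Delta Q\|+\tfrac2g\|\Delta Q\|^2.$$

By (R2), a small $\Delta$ satisfies $M^*+\Delta\in[M]$ exactly when $x_{ij}\Delta_{ij}\ge0$ on $G$. This condition involves only $\Delta_2$. It defines a cone with nonempty interior in $\mathcal G_2$, because the entries of $\Delta_2$ on $G$ can be prescribed arbitrarily. For a small constant $c>0$, the set $\mathcal S(\epsilon)$ thus contains all $M^*+\Delta$ with $\Delta_2$ in this cone and
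$$\|\Delta_0\|\le c,\qquad\|\Delta_1\|\le c\sqrt\epsilon,\qquad\|\Delta_2\|\le c\epsilon .$$
So $V(\epsilon)\gtrsim\epsilon^{d-\alpha}$. The claims about $N$ follow from Proposition 3.1.

(b) Among the indices with $x_{ii}>0$, choose $i$ of least degree $s$. Lemma 6.4 gives $s\ge k-1$. Since $X\succeq0$, each neighbour $j$ of $i$ has $x_{jj}>0$, and hence degree at least $s$. Thus $G$ has at least $s(s+1)/2$ edges, and
$$\dim\mathcal F_1\le\dim\mathcal F\le d-s(s+1)/2.$$
For each of the $n-1-s$ non-neighbours $j\ne i$, the matrix $\Delta=e_ie_j^T+e_je_i^T$ lies in $\mathcal F$ and satisfies $\Delta Xe_i=x_{ii}e_j$. So $\mathcal F_0$ has codimension at least $n-1-s$ in $\mathcal F$. Consequently
$$\alpha\le d-\frac{s(s+1)}2-\frac{n-1-s}2=\frac{(n-1)^2-s^2}2\le\alpha_{n,k}.$$

(c) Here $G$ is the complete graph on the support of $v$, and $s=m-1$. For $\Delta\in\mathcal F$, the vector $\Delta v$ vanishes on that support. Hence $\mathcal F_1=\mathcal F$, and $\mathcal F_0$ has codimension exactly $n-m$. The first inequality in the last display is then an equality. ■

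## 7. Examples

Examples 1–3 prove the following theorem. It bounds the size of every certificate, so it applies to all choices of branching entries, splitting points and node order. It also applies if $\|R'\|_\infty$ is replaced by $\rho(R')$ in the algorithm.

**Theorem 7.1.** *Let $k<n$, and let $R$ be any radius matrix as in Section 2.*

*(a) For each centre in some nonempty open set, every $\epsilon$-certificate has $\gtrsim\epsilon^{-\alpha_{n,k}}$ members.*

*(b) For some centre, every $\epsilon$-certificate has $\gtrsim\epsilon^{-(n-1)^2/2}$ members.*

*(c) If $k=2$, then for some centre every $\epsilon$-certificate has $\gtrsim\epsilon^{-(n-1)^2/2}\log(1/\epsilon)$ members.*

The three examples have centres of the form
$$C=C_0+L\begin{pmatrix}0&0\\0&B_0\end{pmatrix},$$
where $B_0$ is a nonsingular symmetric matrix of order $n-1$ with exactly $k-1$ positive eigenvalues. The matrix $C_0$ lies in a bounded set, and $L$ is a large constant, fixed before $\epsilon$. As $L\to\infty$, uniformly on $[M]$, the eigenvalue $\lambda_k(M)$ stays bounded, all the others tend to $\pm\infty$, and the unit eigenvector $v$ for $\lambda_k(M)$ tends to $\pm e_1$. We use two consequences.

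First, for large $L$, we have $|v^T\Delta v|\le\|\Delta\|/2$ whenever $\Delta$ has zero diagonal. Since $v^T\Delta v$ is the directional derivative of $\lambda_k$, this function is $\frac12$-Lipschitz on $[M]$. A member $C'+[R']$ of an $\epsilon$-certificate that meets $\mathcal S(\epsilon)$ therefore satisfies
$$\rho(R')-\epsilon\le\lambda_k(C')-\underline{\lambda_k}\le\epsilon+\rho(R')/2 .$$
Its radii are thus at most $4\epsilon$. So every $\epsilon$-certificate has at least $(8\epsilon)^{-d}V(\epsilon)$ members, and it remains to bound $V$ from below.

Second, we use the gap theorem [16, Section 11.7]. It states that if $x$ is a unit vector and $\theta=x^TMx$, then the eigenvalue nearest to $\theta$ is within $\|Mx-\theta x\|^2/g$ of $\theta$, where $g$ is the distance from $\theta$ to the remaining eigenvalues. Write $M=\begin{pmatrix}A&Y\\Y^T&D\end{pmatrix}$, and let $x$ be a unit eigenvector of $A$ whose eigenvalue $\theta$ is bounded independently of $L$. Padding $x$ with zeros gives, for large $L$,
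$$\lambda_k(M)\le\theta+\|Y^Tx\|^2.\tag{8}$$

### 7.1 Example 1: the largest generic exponent

Take $B_0=I_{k-1}\oplus(-I_{n-k})$. Let $C_0$ be any symmetric matrix with $|(C_0)_{ii}|<1$ and $|(C_0)_{ij}|<r_{ij}/2$ for $i\ne j$. Let $A$ have order $k$, and take $\theta=\lambda_k(A)$. Interlacing and (8) give
$$\lambda_k(A)\le\lambda_k(M)\le\lambda_k(A)+\|Y^Tx\|^2 .$$
Since $Y=0$ is admissible, $\underline{\lambda_k}$ is the minimum of $\lambda_k(A)$.

The blocks $A$ within distance $\epsilon/2$ of a minimizing block have volume $\gtrsim\epsilon^{k(k-1)/2}$. For each of them, the blocks $Y$ with $\|Y^Tx\|^2\le\epsilon/2$ have volume $\gtrsim\epsilon^{(n-k)/2}$, because each column of $Y$ ranges over a fixed neighbourhood of zero. Thus
$$V(\epsilon)\gtrsim\epsilon^{k(k-1)/2+(n-k)/2}=\epsilon^{d-\alpha_{n,k}},$$
which proves (a).

There is a minimizer with $Y=0$ and $D$ at its centre. None of its rows has more than $k-1$ off-diagonal entries at endpoints, so Theorem 4.1 is sharp. Note also that the range of $\lambda_k$ is disjoint from all the other ranges. Slow convergence does not require overlap.

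### 7.2 Example 2: the largest exponent

Let $Z$ be a nonsingular symmetric matrix of order $n-1$ with positive entries and exactly $k-1$ negative eigenvalues. Since $k-1\le n-2$, such a matrix is obtained by slightly perturbing the all-ones matrix on its kernel. Take $B_0=-Z^{-1}$. Let $C_0$ have entries $r_{1j}$ in its first row and column and zeros elsewhere, so that $m_{11}=0$ and $m_{1j}\in[0,2r_{1j}]$.

We use the blocks $b$ and $B$ of Section 5. For large $L$, every $B$ has $k-1$ positive eigenvalues, and $-B^{-1}$ has positive entries. The Schur complement $-b^TB^{-1}b$ is then nonnegative, so $\lambda_k(M)\ge0$. On the other hand, (8) with $A=(0)$ gives $\lambda_k(M)\le\|b\|^2$. Hence $\underline{\lambda_k}=0$ and $V(\epsilon)\gtrsim\epsilon^{(n-1)/2}$, which proves (b).

### 7.3 Example 3: the logarithm for $k=2$

Take $B_0=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}\oplus(-I_{n-3})$. Let $(C_0)_{1j}=(C_0)_{j1}=r_{1j}$ for $j=2,3$, with all other entries zero. The leading $3\times3$ block $A$ has zero diagonal, $m_{12},m_{13}\ge0$ and $m_{23}=-L+O(1)$. Its extreme eigenvalues are $\pm L+O(1)$. For large $L$,
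$$\theta=\lambda_2(A)=\frac{2m_{12}m_{13}m_{23}}{\lambda_1(A)\lambda_3(A)}\in[0,\ m_{12}m_{13}].$$
Interlacing and (8) give $0\le\lambda_2(M)\le m_{12}m_{13}+\|Y^Tx\|^2$, so $\underline{\lambda_2}=0$.

The region $m_{12}m_{13}\le\epsilon/2$ has area $\asymp\epsilon\log(1/\epsilon)$. As in Example 1, the block $Y$ contributes a factor $\epsilon^{(n-3)/2}$. Thus $V(\epsilon)\gtrsim\epsilon^{(n-1)/2}\log(1/\epsilon)$. This proves (c) and completes the proof of Theorem 7.1. ■

### 7.4 Example 4: a matrix from the literature

The $3\times3$ matrix printed in Example 2 of [14] has off-diagonal intervals
$$[m_{12}]=[2.953,21.876],\qquad[m_{13}]=[-0.682,9.799],\qquad[m_{23}]=[-11.806,0.069].$$
Two endpoints did not converge there. The reported enclosures were $[-9.041,-8.900]$ for $\overline{\lambda_3}$ and $[-13.534,-13.411]$ for $\underline{\lambda_2}$. We find both values and both exponents.

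For $\overline{\lambda_3}$ the diagonal is $(6.575,6.707,-9.041)$, so $\lambda_3\le-9.041$. For $m_{12}\in[3,14]$ and small $m_{13},m_{23}$, the gap theorem gives $\lambda_3\ge-9.041-m_{13}^2-m_{23}^2$. Hence $\overline{\lambda_3}=-9.041$, and the near-optimal volume is $\gtrsim\epsilon$. Proposition 3.1 and Theorem 5.1, applied to $-[M]$ with $k=1$, give $N(\epsilon)\asymp\epsilon^{-2}$.

For $\underline{\lambda_2}$ the diagonal is $(-6.852,1.635,-13.344)$. Let
$$\mu=\lambda_2\begin{pmatrix}-6.852&-0.682\\-0.682&-13.344\end{pmatrix}\approx-13.4149,$$
with eigenvector $(w,1)^T$, where $w\approx0.1039$. If $m_{13}\le0$ or $m_{23}\ge0$, interlacing with the block $\{1,3\}$ or $\{2,3\}$, respectively, gives $\lambda_2(M)\ge\mu$. Otherwise the off-diagonal part of $M$ has trace zero and negative determinant. It then has two positive eigenvalues, and $\lambda_2(M)>-13.344>\mu$.

The choice $m_{12}=15$, $m_{13}=-0.682$, $m_{23}=-15w$ makes $(w,0,1)^T$ an eigenvector for $\mu$. The leading $2\times2$ block of $M-\mu I$ is indefinite, so $\mu$ is the simple middle eigenvalue. Thus $\underline{\lambda_2}=\mu$. The same argument applies to all nearby centres. The centre is therefore regular, with $X$ of rank one and supported on $\{1,3\}$. Theorem 6.5 gives $N(\epsilon)\asymp\epsilon^{-3/2}$.

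## 8. Conclusions

For interval matrices with scalar diagonal and positive off-diagonal widths, the full-grid exponent $n(n-1)/2$ never describes the behaviour of Algorithm 1 on a fixed instance. For $k<n$, the sharp exponent is $(n-1)^2/2$ over all centres and $((n-1)^2-(k-1)^2)/2$ over generic ones. An additional logarithm occurs only for $k=2$. Up to a change of sign, this is the endpoint $\overline{\lambda_{n-1}}$ used in [14] to exclude index-1 saddle points.

The analysis also identifies a cause of slow convergence. At a regular centre with a multiplier $vv^T$ of rank one, the cost grows as a power of $1/\epsilon$ exactly when $v$ has a zero entry. Such zeros are produced by the minimization itself and persist on open sets of centres. By Theorem 7.1, neither a different branching rule nor a better local search can lower the largest exponents. Lowering them requires a different bounding or node-elimination step.

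## References

[1] F. Alizadeh, J.-P.A. Haeberly, and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program. 77 (1997), pp. 111–128.

[2] F. Bachoc, T. Cesari, and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, arXiv:2102.01977 (2021).

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001), pp. 233–248.

[5] A. Deif, *The interval eigenvalue problem*, Z. Angew. Math. Mech. 71 (1991), pp. 61–64.

[6] D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. 26 (2016), pp. 513–534.

[7] K. Du and R.B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim. 5 (1994), pp. 253–265.

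[8] P. Hansen, B. Jaumard, and S.-H. Lu, *On the number of iterations of Piyavskii's global optimization algorithm*, Math. Oper. Res. 16 (1991), pp. 334–350.

[9] D. Hertz, *The extreme eigenvalues and stability of real symmetric interval matrices*, IEEE Trans. Automat. Control 37 (1992), pp. 532–535.

[10] M. Hladík, D. Daney, and E. Tsigaridas, *Bounds on real eigenvalues and singular values of interval matrices*, SIAM J. Matrix Anal. Appl. 31 (2010), pp. 2116–2129.

[11] M. Hladík, D. Daney, and E. Tsigaridas, *Characterizing and approximating eigenvalue sets of symmetric interval matrices*, Comput. Math. Appl. 62 (2011), pp. 3152–3163.

[12] R. Kannan and P.I. Barton, *The cluster problem in constrained global optimization*, J. Global Optim. 69 (2017), pp. 629–676.

[13] L. Lovász, M. Saks, and A. Schrijver, *Orthogonal representations and connectivity of graphs*, Linear Algebra Appl. 114/115 (1989), pp. 439–454.

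[14] D. Nerantzis and C.S. Adjiman, *An interval-matrix branch-and-bound algorithm for bounding eigenvalues*, Optim. Methods Softw. (2016), doi:10.1080/10556788.2016.1184663.

[15] M.L. Overton, *Large-scale optimization of eigenvalues*, SIAM J. Optim. 2 (1992), pp. 88–120.

[16] B.N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[17] A. Wechsung, S.D. Schaber, and P.I. Barton, *The cluster problem revisited*, J. Global Optim. 58 (2014), pp. 429–438.
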